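# Learning the Kernel Matrix in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanckriet et al. (2004) showed that the best kernel matrix in the span of $m$ given $n\times n$ kernel matrices, with weights of either sign, solves a semidefinite program. For small $m$, the best earlier bound we know for this program comes from cutting plane methods. These examine about $m$ candidate kernels, and pay for a matrix factorization and a support vector machine at each one. We give a randomized algorithm that, for $m\le n^{1/4}$, solves the program to high accuracy in $\tilde O(m^{3/2}n^2+n^{9/4})$ arithmetic operations, in place of $\tilde O(m^2n^2+mn^{9/4})$. Here $9/4$ is the current bound on the exponent of matrix multiplication. With up to $n^{1/6}$ kernels, learning the kernel therefore has the same cost bound as training one support vector machine. The result covers the hard margin, both soft margins, and additional linear matrix inequalities on the weights.

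**Keywords:** learning kernels, semidefinite programming, support vector machines, interior-point methods, matrix multiplication

## 1. Introduction

The accuracy of a support vector machine (SVM) depends on its kernel. Lanckriet et al. (2004) proposed to choose the kernel matrix of the training and test points by optimizing the margin criterion itself. Their main optimization result, Theorem 16, expresses this choice as a semidefinite program (SDP). They asked for faster special-purpose methods to solve it.

Two features make the problem expensive. The weights may be negative, so positive semidefiniteness of an $n\times n$ matrix must be enforced. In addition, the objective is the value of a quadratic program with one variable per training point. A method that deals with either feature afresh for every candidate kernel pays for a matrix factorization each time.

In this paper we share both costs among all the candidates. We follow a central path in about $\sqrt m$ steps, however many training points there are. Over $t$ steps the kernel matrix changes by a factor of only $O(t^2)$, so an old factorization remains a useful preconditioner. The derivatives of the semidefinite barrier can then be estimated from thin matrix products. A proximal term in the SVM variables reduces their preconditioned condition number from about $m^2$ to about $m$, and low-rank updates track their box constraints.

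The resulting bounds are as follows, with $n_{tr}$ the number of training points.

| Method | Operations | At $m=n^{1/6}$, $n_{tr}=\Theta(n)$ |
|---|---|---|
| Lanckriet et al. (2004) | $(m+n_{tr})^2n^{2.5}$ | $n^{4.5}$ |
| Any SDP solver reading dense input | at least $(m+n_{tr})n^2$ | at least $n^3$ |
| Cutting planes with a fast SVM solver | $m^2n^2+mn^{9/4}$ | $n^{29/12}$ |
| Theorem 5, for $m\le n^{1/4}$ | $m^{3/2}n^2+n^{9/4}$ | $n^{9/4}$ |

The gain over cutting planes is a factor $m$ for $m\le n^{1/6}$, and at least $\sqrt m$ for $m\le n^{1/4}$.

Section 2 recalls the problem and earlier algorithms, and Section 3 develops two barrier functions. Section 4 states the general result and specializes it to the margin criteria. Sections 5 and 6 prove the general result, using a subroutine analyzed in Appendix A.

### Notation

We write $|u|$ for the Euclidean norm, $\|u\|_P^2=u^TPu$, and $\mathcal D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. We count exact real operations, including comparisons, square roots, logarithms and Gaussian draws. Each instance comes with a number $\chi\ge n$ that bounds its data, its conditioning and the inverse accuracy. A quantity is *moderate* if its magnitude is at most $\chi^{O(1)}$. The notation $\tilde O$ hides factors $n^{o(1)}\log^{O(1)}\chi$.

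## 2. The Kernel Learning Problem

Let $y\in\{\pm1\}^{n_{tr}}$ be the labels, $K_{tr}$ the training block of a kernel matrix $K$, and $G(K_{tr})=\operatorname{diag}(y)K_{tr}\operatorname{diag}(y)$. Put

$$f(K,\alpha)=2\alpha^T\mathbf 1-\alpha^T(G(K_{tr})+\tau I)\alpha,\qquad \omega_{C,\tau}(K)=\max_{0\le\alpha\le C,\ y^T\alpha=0}f(K,\alpha).$$

The 1-norm soft margin has $\tau=0$, the 2-norm soft margin has $C=\infty$, and the hard margin has both. Given positive semidefinite matrices $K_1,\dots,K_m$, the problem is

$$\min_{K\in\mathcal K}\omega_{C,\tau}(K),\qquad \mathcal K=\{K\in\operatorname{span}(K_1,\dots,K_m):K\succeq0,\ \operatorname{tr}K=c\}.\tag{1}$$

### 2.1 Earlier Algorithms

Most later work restricts the weights to be nonnegative, which removes the semidefinite constraint (e.g., Bach et al., 2004; Sonnenburg et al., 2006; Moeller et al., 2014).

General SDP solvers have also improved (Jiang et al., 2020a; Song and Zhang, 2026; arXiv:2612.33657). However, the SDP form of (1) has $m+2n_{tr}+2$ variables. It is therefore not an instance with few variables, even when $m$ is small.

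A cutting plane method in the weights alone makes $\tilde O(m)$ queries (Lee et al., 2015; Jiang et al., 2020b). Each query forms a kernel matrix, tests it for semidefiniteness and trains an SVM. With the solver of Lee et al. (2019) and Proposition 1 below, a query costs $\tilde O(mn^2+n^{9/4})$. This gives the third row of the table.

### 2.2 Fast Matrix Multiplication

Let $\mathrm{MM}(r)$ bound the cost of a matrix product with dimensions $n,n,r$, in any order.

**Proposition 1 (OpenAI, 2026; Uznański, 2026)** *We have $\mathrm{MM}(n^a)\le n^{2+o(1)}$ for $a\le1/2$, and $\mathrm{MM}(n^a)\le n^{1+a+1/(4a)+o(1)}$ for $1/2\le a\le1$.*

Consequently, for $r\le n$,

$$\mathrm{MM}(r)=\tilde O(n^2+n^{7/4}\sqrt r),\qquad \mathrm{MM}(r)=\tilde O\big(n^2(1+r/\sqrt n)\big).\tag{2}$$

By block recursion, inversion and Cholesky factorization cost $\tilde O(n^{9/4})$.

## 3. Barrier Functions

### 3.1 A Weighted Barrier for the Semidefinite Constraint

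Let $S(\mu)=S_0+A(\mu)$, where $A(\mu)=\sum_{i=1}^m\mu_iA_i$, the matrices are symmetric of order $n\ge m$, and the $A_i$ are linearly independent. Let $p$ be the least odd integer with $2^p\ge4n$. For an $m\times m$ weight matrix $M\succ0$ and for $S\succ0$, define

$$\psi(M,S)=\frac1p\operatorname{tr}\Big[\Big(S^{-1}\sum_{i,j}M_{ij}A_iS^{-1}A_j\Big)^p\Big]-\log\det M.$$

We regard $\psi$ as a function of $(M,\mu)$ through $S=S(\mu)$. Weighted barriers of this kind originate with Lee and Sidford (2014), and Song and Zhang (2026) constructed a matrix version. We claim no novelty for the idea of such a barrier, and we prove the properties that we use.

At a point $(M,\mu)$, choose $E$ and $T$ with $EE^T=M$ and $TS(\mu)T^T=I$. Let $B_i=TA(E_{\cdot i})T^T$, where $E_{\cdot i}$ is the $i$th column of $E$. Put

$$\Sigma=\sum_iB_i^2,\qquad \Gamma=\Sigma^p+\sum_iB_i\Sigma^{p-1}B_i,$$

$$H_{ij}=\operatorname{tr}(\Sigma^{p-1}B_iB_j),\qquad g_i=\operatorname{tr}(\Gamma B_i),\qquad Q_{ij}=\operatorname{tr}(\Gamma B_iB_j).$$

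Note that $\operatorname{tr}\Gamma=2\operatorname{tr}\Sigma^p=2\operatorname{tr}H$.

A *displacement* $v=(X,h)$, with $X$ symmetric, leads to the point $(M+EXE^T,\mu+Eh)$. We associate with it

$$D=\sum_ih_iB_i,\qquad q^2=h^TQh=\operatorname{tr}(\Gamma D^2),\qquad \|v\|^2=\|X\|_F^2+q^2.$$

In these normalized coordinates, $(M,S)$ moves from $(I,I)$ to $(I+X,I+D)$. We call $\|\cdot\|$ the local norm and denote its dual by $\|\cdot\|_*$. Differentiation gives

$$\nabla\psi[v]=\operatorname{tr}((H-I)X)-\operatorname{tr}(\Gamma D).\tag{3}$$

Higher derivatives are controlled by a standard interpolation argument.

**Lemma 2** *Let $Z,F_1,\dots,F_r$ be symmetric, with $r\ge2$, and let $a_1,\dots,a_r$ be nonnegative integers with sum $2p$. Then*

$$|\operatorname{tr}(F_1Z^{a_1}\cdots F_rZ^{a_r})|\le\prod_j\max\{\|F_j\|_{op},\|F_jZ^p\|_F\}.$$

**Proof** By continuity we may assume that $Z$ is invertible. For real $a_j\ge0$ with sum $2p$, consider the supremum of $|\operatorname{tr}\prod_jF_jU_j|Z|^{a_j}|$ over unitary matrices $U_j$ commuting with $Z$. It bounds the left side. Imaginary powers of $|Z|$ can be absorbed into the $U_j$, so the three lines theorem makes the supremum log-convex in $a$. It is therefore largest when one exponent equals $2p$. In that case, attach $|Z|^p$ to each of the two neighbouring matrices $F_j$ and apply the Cauchy–Schwarz inequality. ■

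**Lemma 3** *Let $\Lambda=145p$.*

*(a) For all symmetric $X$ and $D$, the function $\psi$ is convex along the curve with normalized coordinates $(e^{tX},e^{tD})$.*

*If $\|H-I\|_F\le1/25$, then also:*

*(b) $\|\Sigma\|_{op}\le2$, $|h|^2\le3q^2$ and $\|D\|_{op}\le3q$.*

*(c) $\frac15\|v\|^2\le\nabla^2\psi[v,v]\le\Lambda\|v\|^2$.*

*(d) If $\|v\|\le1/(40p)$, the gradient at the displaced point differs from $\nabla\psi+\nabla^2\psi\,v$ by $O(p^2\|v\|^2)$ in dual norm. The local norms at the two points agree within a factor $1+O(p\|v\|)$.*

*When $\psi$ is considered as a function of $M$ alone, (c), (d) and the bound on $\Sigma$ require only $H\preceq2I$.*

**Proof** Let $B$ be the $mn\times n$ matrix obtained by stacking the $B_i$.

(a) The determinant term is linear along the curve. The other term is $\varphi(t)=\frac1p\operatorname{tr}[(F^*F)^p]$, where $F(t)=(e^{tX/2}\otimes e^{-tD/2})Be^{-tD/2}$. For complex $t$, the function $\varphi$ depends only on the real part of $t$. Hence

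$$\varphi''=4\partial\bar\partial\varphi=4\sum_{a=0}^{p-1}\operatorname{tr}\big(\dot F^*(FF^*)^a\dot F(F^*F)^{p-1-a}\big),\tag{4}$$

and every summand is nonnegative.

(b) We have $\|\Sigma\|_{op}^p\le\operatorname{tr}H\le2m\le2^p$. The Cauchy–Schwarz inequality gives $D^2\preceq|h|^2\Sigma$. Splitting the spectrum of $\Sigma$ at $1/2$, we obtain

$$0.96|h|^2\le h^THh=\operatorname{tr}(\Sigma^{p-1}D^2)\le2q^2+2^{-p}n|h|^2\le2q^2+|h|^2/4.$$

Thus $|h|^2\le3q^2$ and $\|D\|_{op}^2\le6q^2$.

(c, lower bound) The term $a=0$ of (4) gives

$$\sqrt{\varphi''(0)}\ge\big\|\big((X\otimes I)B-(I\otimes D)B-BD\big)\Sigma^{(p-1)/2}\big\|_F.$$

The three pieces have squared norms $\operatorname{tr}(X^2H)$, $\sum_i\operatorname{tr}(B_i\Sigma^{p-1}B_iD^2)$ and $\operatorname{tr}(D\Sigma D\Sigma^{p-1})$. By Young's inequality in an eigenbasis of $\Sigma$, the last is at most $\operatorname{tr}(\Sigma^pD^2)$. It follows that $\sqrt{\operatorname{tr}(X^2H)}\le\sqrt{\varphi''(0)}+\sqrt2\,q$, and so

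$$\varphi''(0)+q^2\ge\tfrac14\big(\operatorname{tr}(X^2H)+q^2\big).$$

Since $\log(I+tX)=tX-t^2X^2/2+\cdots$, and likewise for $D$, formula (3) gives

$$\nabla^2\psi[v,v]=\varphi''(0)+q^2-\operatorname{tr}((H-I)X^2)\ge\|v\|^2/5.$$

(c, upper bound) and (d). Put

$$Z=\begin{pmatrix}0&B^T\\B&0\end{pmatrix},\qquad \mathsf X=\operatorname{diag}(0,X\otimes I),\qquad \mathsf D=I_{m+1}\otimes D,\qquad \Omega=(I+\mathsf X)(I+\mathsf D)^{-1}.$$

The first term of $\psi$ at the displaced point is $\frac1{2p}\operatorname{tr}[(\Omega Z)^{2p}]$. Moreover, $\|\mathsf XZ^p\|_F^2=\operatorname{tr}(X^2H)$ and $\|\mathsf DZ^p\|_F^2=q^2$. So each of $\mathsf X$ and $\mathsf D$ contributes a factor at most $3\|v\|$ in Lemma 2.

The part of degree $r$ in the expansion of the trace consists of at most $(4p)^r$ words of the form in that lemma. For $r\ge2$, this part is therefore at most $(12p\|v\|)^r$. Differentiating one factor at a time shows that its gradient has dual norm at most $r(12p)^r\|v\|^{r-1}$. The determinant contributes $\pm\operatorname{tr}(X^r)/r$. The case $r=2$ gives the upper bound in (c), and the sum over $r\ge3$ gives the remainder in (d).

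For a second direction $h'$, the quadratic form $Q$ of the displaced point takes the value

$$\operatorname{tr}\big[((I+\mathsf D)^{-1}\mathsf D')^2(\Omega Z)^{2p}\big].$$

The constant term is $h'^TQh'$. Lemma 2 bounds the part of degree $r\ge1$ by $9(18p\|v\|)^r\,h'^TQh'$. The norm on the weight component changes by a factor $1+O(\|X\|_{op})$. This proves (d).

If $h=0$, these upper bounds use only $H\preceq2I$. The lower bound in (c) then holds because the first term of $\psi$ is convex in $M$. ■

### 3.2 The Barrier for the Box

On $(0,1)^d$ we use $\Phi(x)=\sum_j\phi(x_j)$, where $\phi(t)=-\log t-\log(1-t)$. For two points $x,x'$, let $u$ range over the $2d$ numbers $x_j'/x_j-1$ and $(1-x_j')/(1-x_j)-1$. Then

$$\langle\nabla\Phi(x),x'-x\rangle=-\sum u,\qquad \mathcal D_\Phi(x',x)=\sum\big(u-\log(1+u)\big).$$

We have $u\ge-1$ and

$$-u\le\sqrt{2(u-\log(1+u))}.\tag{5}$$

Therefore

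$$\langle\nabla\Phi(x),x'-x\rangle\le\min\big\{2d,\ 2\sqrt{d\,\mathcal D_\Phi(x',x)}\big\}.\tag{6}$$

Let $\operatorname{logit}t=\log(t/(1-t))$, applied coordinatewise. The inequality $\log^2(1+u)\le u^2/(1+u)$ gives

$$|\operatorname{logit}x'-\operatorname{logit}x|^2\le2\langle\nabla\Phi(x')-\nabla\Phi(x),x'-x\rangle.\tag{7}$$

## 4. Algorithms for Learning Kernels

### 4.1 General Optimization Result

Let $\mathcal M=\{\mu\in\mathbb R^m:S(\mu)\succeq0\}$. For $x\in[0,1]^d$, with $d\le n$, put

$$\mathcal L(\mu,x)=a^T\mu+b^Tx-\tfrac12x^TV(\mu)x,\qquad V(\mu)=V_0+U^TS(\mu)U.$$

**Theorem 4** *Let $1\le m\le n^{1/4}$. Suppose that $1/\epsilon$ and all entries of the data have magnitude at most $\chi$, that $S_0,V_0\succeq I/\chi$, and that $|\mu|\le\chi$ on $\mathcal M$. There is a randomized algorithm that uses*

$$\tilde O(m^{3/2}n^2+n^{9/4})$$

*operations and, with probability at least $1-1/n$, returns $\hat\mu\in\mathcal M$ and $\hat x\in[0,1]^d$ such that*

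$$\mathcal L(\hat\mu,x')\le\mathcal L(\mu',\hat x)+\epsilon\qquad\text{for all }\mu'\in\mathcal M,\ x'\in[0,1]^d.$$

The proof occupies Sections 5 and 6.

### 4.2 1-Norm Soft Margin

**Theorem 5** *Let $2\le m\le n^{1/4}$ and $C<\infty$. Suppose that $\chi$ bounds the entries of the $K_i$, the numbers $c^{\pm1},C^{\pm1},\tau,1/\epsilon$, and the reciprocals of the least eigenvalues of $\sum_iK_i$ and of $(\operatorname{tr}K_iK_j)_{ij}$. In $\tilde O(m^{3/2}n^2+n^{9/4})$ operations one can find, with probability at least $1-1/n$, a kernel $\hat K\in\mathcal K$, its weights, and a feasible $\hat\alpha$ such that*

$$\omega_{C,\tau}(\hat K)\le f(K,\hat\alpha)+\epsilon\qquad\text{for all }K\in\mathcal K.$$

*In particular, $\hat K$ solves (1) within $\epsilon$, and $\hat\alpha$ solves the dual SVM problem for $\hat K$ within $\epsilon$.*

**Proof** We may assume $\epsilon\le1$. Let $S_0$ be $\sum_iK_i$ scaled to have trace $c$, and let $A_i=K_i-(\operatorname{tr}K_i)S_0/c$ for $i<m$. Then $\mu\mapsto S(\mu)$ maps $\mathcal M$ onto $\mathcal K$.

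For $K\in\mathcal K$, the function $f(K,\cdot)$ is Lipschitz on $[0,C]^{n_{tr}}$ in the $\ell_1$ norm, with constant $L=2+2C(nc+\tau)$. Substitute $\alpha=Cx$ and take

$$\mathcal L=f(K,\alpha)-\frac{\epsilon}{4nC^2}|\alpha|^2-\frac{L^2}{\epsilon}(y^T\alpha)^2.$$

The hypotheses of Theorem 4 hold with $\chi$ replaced by a fixed power of $\chi$. Apply it with accuracy $\epsilon/2$, and put $\hat K=S(\hat\mu)$. Maximizing over feasible $\alpha$ gives $\omega_{C,\tau}(\hat K)\le\mathcal L(\mu',\hat x)+3\epsilon/4$ for every $\mu'\in\mathcal M$.

Now scale down the entries of $C\hat x$ in the class with the larger sum, until the two sums agree. The resulting $\hat\alpha$ is feasible, and its $\ell_1$ distance from $C\hat x$ is $z=|Cy^T\hat x|$. Since $Lz\le L^2z^2/\epsilon+\epsilon/4$, we have $\mathcal L(\mu',\hat x)\le f(S(\mu'),\hat\alpha)+\epsilon/4$. ■

**Remark.** Further linear matrix inequalities on the weights, of total order $O(n)$, can be appended to $S(\mu)$ as diagonal blocks. This requires a point satisfying all the inequalities with slack at least $I/\chi$.

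### 4.3 Hard Margin and 2-Norm Soft Margin

**Corollary 6** *Theorem 5 holds for $C=\infty$ if $\chi$ bounds the optimal value of (1) in place of $C^{\pm1}$.*

**Proof** Let $\alpha$ attain $\omega_{C,\tau}(K)$ for a finite $C$. Shrinking $\alpha$ cannot increase $f$, so $\alpha^T(G(K_{tr})+\tau I)\alpha\le\alpha^T\mathbf 1$. Hence $\alpha^T\mathbf 1\le\omega_{C,\tau}(K)$. If $\omega_{C,\tau}(K)<C$, the upper bounds on $\alpha$ are therefore inactive, and $\omega_{\infty,\tau}(K)=\omega_{C,\tau}(K)$.

Run the algorithm for $C=2,4,8,\dots$ until $f(\hat K,\hat\alpha)+\epsilon<C$. This happens at the latest when $C$ exceeds the optimum by more than $2\epsilon$. The output then satisfies the conclusion for $C=\infty$. The failure probability of each run can be reduced as needed, by Lemma 11. ■

## 5. Following the Central Path

Fix

$$k=n/m,\qquad \nu=8m,\qquad \eta=c_0/p^3,\qquad \ell=\lceil\sqrt m/\eta^2\rceil,\qquad \sigma=1/\ell,$$

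where $c_0$ is a small absolute constant.

A *state* is a tuple $(M,\mu,x,\theta)$ with $M\succ0$, $S(\mu)\succ0$, $x\in(0,1)^d$ and $\theta>0$. Each step multiplies $\theta$ by $1+\sigma$. A *phase* consists of $\ell$ steps, so it multiplies $\theta$ by a number between 2 and 3. There are $J=O(\log\chi)$ phases.

We also keep a quadratic function $R$, initially zero, and put $\Psi=\Phi/k+R$. If phase $j$ starts at $(M_j,\mu_j,x_j,\theta_j)$, we add to $R$ the term

$$\frac1{8J}\|x-x_j\|^2_{\theta_jV(\mu_j)}.\tag{8}$$

Accumulating proximal terms in this way resembles the recursive regularization of Allen-Zhu (2018).

**Definition 7** *The residuals of a state are*

$$r=\nabla_{(M,\mu)}(\psi+\theta\mathcal L),\qquad s=\nabla\Psi(x)+\theta(V(\mu)x-b).$$

*Its error is $\big(\|r\|_*^2/\Lambda+\|s\|^2_{(\theta V(\mu))^{-1}}\big)^{1/2}$. The state is centered if its error is at most $\eta$.*

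A centered state has $\|H-I\|_F\le\|r\|_*\le1/25$. So Lemma 3 applies, and $\operatorname{tr}\Gamma\le2.08m$. Adding (8) does not change the residuals of the current state.

### 5.1 Centered States

**Lemma 8** *At a centered state, every $\mu'\in\mathcal M$ and $x'\in[0,1]^d$ satisfy*

$$\theta\big(\mathcal L(\mu',x)-\mathcal L(\mu,x')\big)\ge\tfrac14\|x'-x\|^2_{\theta V(\mu)}+R(x)-R(x')-\nu.\tag{9}$$

*If all earlier states were centered too, then $R(x)\le2\nu$ and*

$$\langle\nabla\Psi(x),x'-x\rangle\le O\big(\sqrt{m\,\mathcal D_\Psi(x',x)}\big).\tag{10}$$

**Proof** Write $\mu'=\mu+Eh$, and put $\mathcal A=\operatorname{tr}(\Gamma D)-\langle\nabla\Psi(x),x'-x\rangle$. By (3), the left side of (9) equals

$$\mathcal A+r[(0,h)]+\langle s,x'-x\rangle+\tfrac12\|x'-x\|^2_{\theta V(\mu)}.$$

Hence

$$\theta\big(\mathcal L(\mu',x)-\mathcal L(\mu,x')\big)\ge\mathcal A-q/25-1+\tfrac14\|x'-x\|^2_{\theta V(\mu)}.\tag{11}$$

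Since $D\succeq-I$, we have $D^2\preceq\|D\|_{op}(D+2I)$. Together with Lemma 3(b), this gives $\operatorname{tr}(\Gamma D)\ge q/3-2\operatorname{tr}\Gamma$. By (6) and the convexity of $R$,

$$-\langle\nabla\Psi(x),x'-x\rangle\ge-2m+R(x)-R(x').$$

This proves (9).

Let $(\mu^*,x^*)$ be a saddle point of $\mathcal L$. With this choice of $(\mu',x')$, the left side of (9) is nonpositive. As long as $R(x^*)\le\nu$, we therefore have

$$\tfrac14\|x^*-x\|^2_{\theta V(\mu)}+R(x)\le2\nu.$$

Each new term (8) is then at most $\nu/J$ at $x^*$. By induction, $R(x^*)\le\nu$ throughout, and so $R(x)\le2\nu$.

Finally, a nonnegative quadratic satisfies $\langle\nabla R(x),x'-x\rangle\le2\sqrt{R(x)\mathcal D_R(x',x)}$. Together with (6), this gives (10). ■

### 5.2 One Step

A step uses estimates of $H$, $g$ and $Q$ such that

$$\|\hat H-H\|_F,\quad \|\hat g-g\|_{Q^{-1}},\quad \|Q^{-1/2}\hat QQ^{-1/2}-I\|_{op}\ \le\ \eta^2.\tag{12}$$

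Let $\theta^+=(1+\sigma)\theta$, $V=V(\mu)$ and $\hat r=\theta^+E^T\nabla_\mu\mathcal L-\hat g$. Define the $m\times d$ matrix $Y$ by $h^TY\Delta=-\theta^+\Delta^TU^TA(Eh)Ux$. We find $v=(X,h)$ and $\Delta$ satisfying

$$\begin{aligned}\Lambda X+\hat H-I&=0,\\ \Lambda\hat Qh+\hat r+Y\Delta&=0,\\ \nabla\Psi(x+\Delta)+\theta^+(V(x+\Delta)-b)-Y^Th&=\xi,\end{aligned}\tag{13}$$

with $\|\xi\|_{(\theta V)^{-1}}\le\eta^2$. We then displace $(M,\mu)$ by $v$ and replace $(x,\theta)$ by $(x+\Delta,\theta^+)$. The box barrier is not linearized in (13). This is why the number of steps does not grow with $d$.

**Lemma 9** *If all states so far are centered, the new state has error at most $\eta-\eta^2$, and $\|v\|\le\eta$. When $d=0$, the same holds with $\theta^+=\theta/(1+\sigma)$.*

**Proof** At the old point, the residuals for the new parameter are $r^+=(1+\sigma)r-\sigma\nabla\psi$ and $s^+=(1+\sigma)s-\sigma\nabla\Psi(x)$. The pair $(\hat H-I,\hat r)$ differs from $r^+$ by $O(\eta^2)$ in dual norm. By (3), $\|\nabla\psi\|_*=O(\sqrt m)$. Put

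$$\mathcal E^2=\Lambda(\|X\|_F^2+h^T\hat Qh)+\|\Delta\|^2_{\theta^+V}+\langle\nabla\Psi(x+\Delta)-\nabla\Psi(x),\Delta\rangle.$$

Pair the equations (13) with $X$, $h$ and $\Delta$, and add. The terms containing $Y$ cancel, which leaves

$$\mathcal E^2=-\operatorname{tr}((\hat H-I)X)-\hat r^Th-\langle s^+-\xi,\Delta\rangle\le(\eta+O(\eta^2))\mathcal E.$$

The inequality uses centeredness, (10), (12) and $\sigma\sqrt m\le\eta^2$. Thus $\sqrt\Lambda\|v\|$ and $\|\Delta\|_{\theta^+V}$ are both at most $\eta+O(\eta^2)$. In particular, $M$ and $S$ stay positive definite.

By Lemma 3(b), for every direction $h$ and all vectors $u,u'$,

$$|u^TU^TA(Eh)Uu'|\le3q\|u\|_V\|u'\|_V.\tag{14}$$

The new residual $s$ is $\xi+\theta^+U^TA(Eh)U\Delta$, which has norm $O(\eta^2)$ by (14). The term of $\theta^+\nabla_\mu\mathcal L$ that is quadratic in $\Delta$ has dual norm $O(\eta^2)$, for the same reason.

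By (13) and Lemma 3(d), the new residual $r$ is therefore $\nabla^2\psi\,v-\Lambda(X,Qh)$, up to $O(p^2\eta^2)$. By Lemma 3(c), this main term has dual norm at most $(\Lambda-1/5)\|v\|$. Passing to the norms of the new state costs a factor $1+O(p\eta)$. So the new error is at most

$$\Big(1-\frac1{5\Lambda}\Big)\eta+O(p^2\eta^2)\le\eta-\eta^2,$$

provided $c_0$ is small enough. The sign of the change in $\theta$ mattered only for (10), which is not needed when $d=0$. ■

### 5.3 Drift of the Kernel Matrix

Multiplying the bounds for single steps would allow $S(\mu)$ to change exponentially in the number of steps. In fact the change is polynomial.

**Lemma 10** *If two centered states of one phase are $t\ge1$ steps apart, then $S(\mu')\preceq O(t^2)S(\mu)$ and $S(\mu)\preceq O(t^2)S(\mu')$.*

**Proof** Name the states so that $\theta\le\theta'$. Define $D$, $q$ and $\mathcal A$ as in the proof of Lemma 8, and let

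$$\mathcal B=\operatorname{tr}\big(\Gamma(D-\log(I+D))\big)+\mathcal D_\Psi(x',x).$$

Primed versions of these quantities are defined with the two states exchanged.

The inequality $u-\log(1+u)\ge u^2/(2+2|u|)$ and Lemma 3(b) give $\mathcal B\ge q^2/(2+6q)$. Hence $q\le6\mathcal B+1$, and likewise $q'\le6\mathcal B'+1$. Applying (5) to the eigenvalues of $D$, and using (10), gives $-\mathcal A\le O(\sqrt{m\mathcal B})$.

The quantity $\|\log(E^{-1}M'E^{-T})\|_F$ is the Riemannian distance between $M$ and $M'$. By the triangle inequality it is at most $t$. So Lemma 3(a) and (3) show that $\psi+\Psi$ changes by at least $\mathcal B-\mathcal A-t$ from the first state to the second. Adding the reverse inequality gives

$$\mathcal B+\mathcal B'\le\mathcal A+\mathcal A'+2t.$$

Next multiply (11) by $\theta'/\theta\le3$, and add its version with the states exchanged. The left sides cancel, so

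$$\mathcal A+\mathcal A'\le-(\theta'/\theta-1)\mathcal A+\tfrac3{25}(q+q')+4.$$

Since $0\le\theta'/\theta-1\le2\sigma t\le2t/\sqrt m$, we obtain

$$\mathcal B+\mathcal B'\le\tfrac{18}{25}(\mathcal B+\mathcal B')+O(t\sqrt{\mathcal B}+t).$$

Thus $\mathcal B+\mathcal B'=O(t^2)$. By Lemma 3(b), $\|D\|_{op}$ and $\|D'\|_{op}$ are $O(t^2)$. ■

### 5.4 Initialization and Output

**Initial weights.** Fix $\mu=0$. We follow the minimizer of $\psi+\lambda\operatorname{tr}M$ over $M$, keeping its gradient $H+\lambda E^TE-I$ below $\eta/2$ in Frobenius norm. This condition holds at $M=I/\lambda$ for a sufficiently large moderate $\lambda$. It implies $H\preceq2I$ and $\lambda E^TE\preceq2I$.

Dividing $\lambda$ by $1+\sigma$ changes the gradient by $O(\eta^2)$. We then take $X$ to be $-1/\Lambda$ times the estimated gradient. By the last assertion of Lemma 3, the new gradient has norm at most

$$\Big(1-\frac1{5\Lambda}\Big)\frac\eta2+O(p^2\eta^2)\le\frac\eta2.$$

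Throughout, $\|B_i\|_{op}\le2$, so $E_{\cdot i}/2\in\mathcal M$ and $E$ is moderate. After $O(\ell\log\chi)$ steps we therefore have $\|H-I\|_F\le\eta$.

**Initial kernel.** Temporarily set $d=0$ and $a=E^{-T}\hat g$, which is a moderate vector. The current point is centered for this objective at $\theta=1$. Run $O(\log\chi)$ phases with decreasing $\theta$, down to a small value $\theta_0$ with moderate reciprocal. Lemmas 9 and 10 apply to these phases.

Now restore the true objective and set $x=\frac12\mathbf 1$, so that $\nabla\Phi(x)=0$. Every $h$ with $q\le1$ has $\mu\pm Eh/3\in\mathcal M$, and so $|Eh|\le3\chi$. The switch therefore increases the error by at most $\sqrt{\theta_0}\,\chi^{O(1)}$, with an exponent independent of $\theta_0$. We choose $\theta_0$ to make this at most $\eta^2$. The state is then centered.

**Output.** Run $J$ phases with increasing $\theta$. Let $\Theta=\sum_{j<J}\theta_j$, and return

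$$\hat\mu=\frac1\Theta\sum_{j<J}\theta_j\mu_j,\qquad \hat x=\frac1\Theta\sum_{j<J}\theta_jx_j.$$

Sum (9) over the states at which the phases start. Each term (8) appears at most $J$ times in $-R(x')$, so it is absorbed by $\frac14\|x'-x_j\|^2_{\theta_jV(\mu_j)}$. Since $\mathcal L$ is affine in $\mu$ and concave in $x$,

$$\mathcal L(\hat\mu,x')-\mathcal L(\mu',\hat x)\le J\nu/\Theta.$$

Because $\Theta\ge2^{J-1}\theta_0$, this is at most $\epsilon$ for some $J=O(\log\chi)$. This proves the accuracy claim of Theorem 4. There are $\tilde O(\sqrt m)$ steps in all, and $\theta^{\pm1}$ is always moderate.

## 6. Running Time

Forming $S(\mu)$, $\nabla_\mu\mathcal L$ and $Y$ costs $O(mn^2)$ per step. It remains to obtain the estimates (12) and to solve (13).

### 6.1 Estimating the Barrier

We use random trace estimation, in the manner of Hutchinson (1989).

**Lemma 11** *Suppose that $\|H-I\|_F\le1/25$, and that we hold a matrix $L^{-1}$ for which $\tilde S=L^{-1}S(\mu)L^{-T}$ has spectrum in $[1/\rho,\rho]$. Then estimates satisfying (12) can be computed in $\tilde O(mn^2+\rho\,\mathrm{MM}(m^3))$ operations, with failure probability below any fixed power of $1/\chi$. The estimate of $H$ alone requires only $H\preceq2I$.*

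**Proof** Take $T=\tilde S^{-1/2}L^{-1}$. Draw independent standard Gaussian vectors $z_0,\dots,z_m\in\mathbb R^n$ and $\gamma\in\mathbb R^m$, and form

$$w_0=\Sigma^{(p-1)/2}z_0,\qquad w_1=\sum_i\gamma_iB_iw_0,\qquad w_2=\Sigma^{(p-1)/2}\sum_iB_iz_i.$$

Then $\mathbb E\,w_0w_0^T=\Sigma^{p-1}$ and $\mathbb E(w_1w_1^T+w_2w_2^T)=\Gamma$. In the definitions of $H$, $g$ and $Q$, replace these two matrices by averages over $n_s$ independent copies.

Each vector $w_j$ satisfies $\mathbb E|Fw_j|^4\le9(\mathbb E|Fw_j|^2)^2$ for every matrix $F$. This follows from the Gaussian fourth moment bound, applied twice for $w_1$. Hence

$$\mathbb E\langle Fw_j,F'w_j\rangle^2\le9\,\mathbb E|Fw_j|^2\,\mathbb E|F'w_j|^2.$$

So each entry of $\hat H$ has variance $O(1/n_s)$. In a basis in which $Q=I$, each entry of $\hat Q$ has variance $O(1/n_s)$, and each entry of $\hat g$ has variance $O(m/n_s)$.

The errors are Gaussian polynomials of degree at most four. For $t\ge2$, such a polynomial exceeds $t$ times its $L_2$ norm with probability at most $e^{-\Omega(\sqrt t)}$ (Janson, 1997, Theorem 6.7). A union bound shows that $n_s=\tilde O(m^2)$ copies suffice.

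The computation consists of $O(p)$ rounds of three operations:

1. Apply each $A_i$ to $n_s$ vectors. This costs $m\,\mathrm{MM}(n_s)=\tilde O(mn^2)$, because $m^2\le\sqrt n$.
2. Combine the results using $E$, or take their inner products. This costs $O(m^2n_sn)=\tilde O(n^2)$.
3. Apply $T$ or $T^T$ to $O(mn_s)$ vectors.

For the third operation, replace $\tilde S^{-1/2}$ by a polynomial in $\tilde S$. Chebyshev approximation of $t^{-1/2}$ on $[1/\rho,\rho]$ achieves relative error $\delta$ with degree $O(\rho\log(\rho/\delta))$ (Trefethen, 2013, Theorem 8.2). Each multiplication by $\tilde S$ is carried out as three thin products. The cost is $\tilde O(\rho\,\mathrm{MM}(m^3))$.

This replacement perturbs each $B_i$ by $O(\delta)$ in operator norm. The estimates are polynomials of degree $O(p)$ in the $B_i$, and $Q\succeq I/3$ by Lemma 3(b). So taking $\log(1/\delta)=O(p\log\chi)$ makes the additional error negligible. ■

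We compute a Cholesky factor $L$ of $S(\mu)$, and its inverse, at the start of every phase and after every $t_0=\lceil n^{1/4}/m\rceil$ further steps. One factorization of $S_0$ serves for the initial weights. The factorizations cost

$$\tilde O\big((1+\sqrt m/t_0)\,n^{9/4}\big)=\tilde O(n^{9/4}+m^{3/2}n^2).$$

By Lemma 10 we may take $\rho=O(\min\{\ell,t_0\}^2)$. This is both $\tilde O(m)$ and $O(\sqrt n/m^2)$. Hence, by (2),

$$\rho\,\mathrm{MM}(m^3)=\tilde O\big(\rho\,n^2(1+m^3/\sqrt n)\big)=\tilde O(mn^2).$$

All the estimates together therefore cost $\tilde O(m^{3/2}n^2+n^{9/4})$.

### 6.2 Updating the SVM Variables

The following lemma is proved in Appendix A.

**Lemma 12** *Let $F(x)=\frac12x^TPx+c^Tx+w\Phi(x)$ on $(0,1)^d$, where $d\le n$ and $1\le w\le3/2$. Suppose that $\kappa\ge1$ and*

$$P\succeq W\succeq0,\qquad P_0\succeq\kappa W,\qquad 0\preceq P_0-P\preceq(\kappa-1)W.$$

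*Suppose that we are given a point $x^0$ with $F(x^0)-\min F=O(n^{2/3})$, a point $\bar x$ with $\|\operatorname{logit}\bar x-\operatorname{logit}x^0\|_\infty\le1/400$, and the matrix $N=(P_0+\nabla^2\Phi(\bar x))^{-1}$. Assume that $P,P_0,c,\nabla\Phi(x^0),\kappa$ and $1/\delta$ are moderate, and that multiplying a vector by $P$ or $P_0$ costs $O(n^2)$. Then a point with $\|\nabla F(x)\|_1\le\delta$ can be found in $\tilde O(\sqrt\kappa\,n^2)$ operations.*

**Reduction to short moves.** Eliminating $h$ from (13) leaves an equation $Px'+c+\nabla\Phi(x')/k=\xi$ for $x'=x+\Delta$, where $c$ is now a known vector and

$$P=\theta^+V+\nabla^2R+Y^T(\Lambda\hat Q)^{-1}Y.$$

By (14), $P$ and $c$ are moderate. At the old point $x$,

$$e:=Px+c+\frac{1+\sigma}k\nabla\Phi(x)=(1+\sigma)s-\sigma\nabla R(x)+Y^T(\Lambda\hat Q)^{-1}\hat r.$$

Bounding each of the three terms against the corresponding summand of $P$, and using $R(x)\le2\nu$, gives $\|e\|_{P^{-1}}=O(\eta)\le1$. Define

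$$F_\lambda(x')=k\big(\tfrac12x'^TPx'+(c-\lambda e)^Tx'\big)+(1+\lambda\sigma)\Phi(x').$$

The old point minimizes $F_1$, and we seek the minimizer of $F_0$. We lower $\lambda$ from 1 to 0 in $\lceil\sqrt k/n^{1/3}\rceil$ equal *moves*. Over the whole algorithm there are $T_*=\tilde O(n^{1/6})$ moves.

Consider a move from $\lambda$ to $\lambda'$. Let $z,z'$ satisfy $\|\nabla F_\lambda(z)\|_1\le1$ and $\|\nabla F_{\lambda'}(z')\|_1\le1$, and put

$$\mathcal J=\langle\nabla F_{\lambda'}(z')-\nabla F_{\lambda'}(z),z'-z\rangle.$$

We have $\nabla F_{\lambda'}(z)=\nabla F_\lambda(z)+(\lambda-\lambda')(ke-\sigma\nabla\Phi(z))$. So (6) gives

$$\mathcal J\le2+(\lambda-\lambda')(\sqrt k+2\sigma\sqrt n)\sqrt{\mathcal J}\le2+2n^{1/3}\sqrt{\mathcal J},$$

and hence $\mathcal J=O(n^{2/3})$.

Taking $z'$ to be the exact minimizer shows that $F_{\lambda'}(z)-\min F_{\lambda'}=O(n^{2/3})$. Taking $z'$ to be the computed point, and using (7), shows that

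$$|\operatorname{logit}z'-\operatorname{logit}z|=O(n^{1/3}).\tag{15}$$

**Cost of the moves.** During phase $j$ we have $\nabla^2R\succeq\theta_jV(\mu_j)/(4J)$. By Lemma 10, $\theta^+V\preceq(\kappa-1)\nabla^2R$ for a fixed $\kappa=O(J\ell^2)=\tilde O(m)$. So Lemma 12 applies to each $F_{\lambda'}$, with

$$W=k\nabla^2R,\qquad P_0=\kappa W+kY^T(\Lambda\hat Q)^{-1}Y.$$

The gradient of $\Phi$ at each starting point is moderate, since that point is either $\frac12\mathbf 1$ or nearly stationary for the previous problem. A small enough $\delta$, with moderate reciprocal, gives the required bound on $\xi$. The moves cost $\tilde O(\sqrt m\,n^{13/6})$ in total.

**Maintaining $\bar x$ and $N$.** We use the lazy updates of Cohen et al. (2019), with a dyadic schedule as in Lee and Vempala (2021). Start with $\bar x=x$. After move number $t$, reset $\bar x_j$ to $x_j$ if, for some $2^i$ dividing $t$, the net change in $\operatorname{logit}x_j$ over the last $2^i$ moves exceeds

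$$\frac1{800(1+\log_2T_*)}.$$

The time since the last reset splits into at most $2(1+\log_2T_*)$ dyadic intervals, none of which caused a reset. So $\bar x$ always meets the requirement of Lemma 12.

If $2^i$ is the largest power of two dividing $t$, then (15) shows that $\tilde O(4^in^{2/3})$ coordinates are reset. By the Woodbury formula and (2), updating $N$ costs $\tilde O(2^in^{25/12})$. This occurs at most $T_*/2^i$ times. Summing over $i$ gives $\tilde O(n^{1/6+25/12})=\tilde O(n^{9/4})$.

Between steps of a phase, $P_0$ changes by a matrix of rank at most $2m$, which costs $O(mn^2)$. At the start of each phase we form $\nabla^2R$ and recompute $N$, at cost $\tilde O(n^{9/4})$.

Finally, $\sqrt m\,n^{13/6}=(m^{3/2}n^2)^{1/3}(n^{9/4})^{2/3}$. Every contribution is thus $\tilde O(m^{3/2}n^2+n^{9/4})$. A union bound over the calls to Lemma 11 completes the proof of Theorem 4. ■

## 7. Discussion

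For up to $n^{1/6}$ base kernels, the full semidefinite program of kernel learning can be solved within the current cost bound for one matrix product. Within that bound, signed weights carry no extra cost. The main tools are the drift estimate of Lemma 10 and the proximal terms (8), which together let one factorization serve many different kernels.

The result has limits. It covers $m\le n^{1/4}$, and we claim no improvement for larger $m$. It counts exact arithmetic operations, and its dependence on $\log(1/\epsilon)$ is polynomial rather than linear. It also relies on asymptotically fast matrix multiplication, so it does not directly suggest a practical implementation.

The term $m^{3/2}n^2$ corresponds to $\sqrt m$ passes over the base kernels. We do not know whether it can be reduced to the input size $mn^2$.

## Appendix A. Proof of Lemma 12

The proof combines accelerated proximal gradient steps and Newton path following (Nesterov, 2018) with Bregman gradient steps (Lu et al., 2018). The saving comes from the fact that only $O(n^{2/3})$ coordinates at a time are far from $\bar x$.

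We first note that high accuracy in value gives high accuracy in gradient. Let $x^*$ minimize $F$, with value $F^*$. Since $\phi''\ge8$, we have $|x-x^*|^2\le(F(x)-F^*)/4$. Stationarity makes $\nabla\Phi(x^*)$ moderate, so $\nabla^2F$ is moderate in a ball about $x^*$ whose radius has moderate reciprocal. It therefore suffices to reach an accuracy $\chi^{-O(1)}$ in value. The same applies to the functions $F_z$ below.

**Step 1: Acceleration.** For a vector $z$, let $F_z(x)=F(x)+\frac12\|x-z\|^2_{P_0-P}$. Its quadratic part is $P_0$. Put $\beta=\kappa^{-1/2}$, start from $x=v=x^0$, and repeat the following. Set $z=(x+\beta v)/(1+\beta)$, find $x^+$ with $\|\nabla F_z(x^+)\|_1\le\delta'$, and set $v^+=x+(x^+-x)/\beta$.

For every $u$ in the cube, strong convexity of $F_z$ gives

$$F(x^+)+\tfrac\kappa2\|u-x^+\|_W^2\le F(u)+\tfrac{\kappa-1}2\|u-z\|_W^2+\delta'.$$

Take $u=(1-\beta)x+\beta x^*$. Then $u-x^+=\beta(x^*-v^+)$, and

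$$(\kappa-1)\|u-z\|_W^2\le(1-\beta)\big(\|x^*-v\|_W^2+\beta\|x^*-x\|_W^2\big),$$

$$F(u)\le(1-\beta)F(x)+\beta F^*-\tfrac12\beta(1-\beta)\|x^*-x\|_W^2.$$

So the potential $\Pi=F(x)-F^*+\frac12\|x^*-v\|_W^2$ satisfies $\Pi^+\le(1-\beta)\Pi+\delta'$. Initially $\Pi\le2(F(x^0)-F^*)$. For a small enough $\delta'$ with moderate reciprocal, $\tilde O(\sqrt\kappa)$ iterations suffice, and $\Pi=O(n^{2/3})$ throughout. Moreover,

$$F_z(x)\le F(x)+\tfrac12\|x-v\|_W^2\le F^*+3\Pi=F^*+O(n^{2/3}).\tag{16}$$

It remains to minimize one $F_z$, starting from the current $x$, in $\tilde O(n^2)$ operations.

**Step 2: A nearly quadratic reference function.** Define the windows

$$I_j=\Big\{t:|t-\bar x_j|\sqrt{\phi''(\bar x_j)}\le0.01\Big\}.$$

Let $h_j(t)=\phi''(\bar x_j)$ on $I_j$, and $h_j(t)=\phi''(t)$ elsewhere. From the formula for $\phi''$, we have $0.99^2\le h_j/\phi''\le0.99^{-2}$.

Let $\tilde F$ be a continuously differentiable function with piecewise Hessian $P_0+\operatorname{diag}(h_j(x_j))$, and write $\tilde{\mathcal D}=\mathcal D_{\tilde F}$. Then

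$$\tfrac12\tilde{\mathcal D}\le\mathcal D_{F_z}\le2\tilde{\mathcal D}.\tag{17}$$

Any $x$ with $F(x)\le F^*+O(n^{2/3})$ has only $O(n^{2/3})$ coordinates outside their windows. Indeed, $\mathcal D_\Phi(x,x^*)\le F(x)-F^*$, and a coordinate whose logit differs from that of $x^*$ by more than $1/400$ contributes at least a positive constant. The same holds for $x^0$. Every remaining coordinate has logit within $3/400$ of that of $\bar x$. It lies in its window because $e^{3/400}-1<0.01$.

**Step 3: One round.** A round starts at a point $x_0$, with $g=\nabla F_z(x_0)$. It maintains

$$\nabla\tilde F(x)=\nabla\tilde F(x_0)-\vartheta g+r,\qquad \varrho:=\|r\|_{\nabla^2\Phi(x)^{-1}}\le1/400,$$

while $\vartheta$ increases from 0 to $1/4$. An iteration computes

$$S=P_0+\operatorname{diag}(h_j(x_j)),\qquad \gamma=\|g\|_{S^{-1}},\qquad \vartheta'=\min\{0.01/\gamma,\ 1/4-\vartheta\}.$$

It adds $\Delta=-S^{-1}(\vartheta'g+r)$ to $x$, and adds $\vartheta'$ to $\vartheta$. The new residual is

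$$r_j^+=\int_{x_j}^{x_j+\Delta_j}\big(h_j(t)-h_j(x_j)\big)\,dt.$$

We have $\|\Delta\|_{\nabla^2\Phi(x)}\le1.03(\vartheta'\gamma+\varrho)\le0.013$. So the new point lies in the open cube, and the integrand has magnitude at most $0.07\phi''(x_j)$. It follows that $\varrho^+\le(\vartheta'\gamma+\varrho)/10$, and the invariant is preserved. Once $\vartheta=1/4$, another $O(\log\chi)$ iterations make $\varrho$ negligible, and the round ends.

Self-concordance gives $\mathcal D_\Phi(u,x)\ge t-\log(1+t)$ for $t=\|u-x\|_{\nabla^2\Phi(x)}$. Also, $at\le t-\log(1+t)+a^2$ for $0\le a\le1/2$. Taking $a=32\varrho$ yields $\langle r,x-u\rangle\le\frac1{16}\tilde{\mathcal D}(u,x)+32\varrho^2$. The three-point identity for Bregman distances now gives, at every iterate and for every $u$,

$$\vartheta\langle g,x-u\rangle\le\tilde{\mathcal D}(u,x_0)-\tfrac{15}{16}\tilde{\mathcal D}(u,x)-\tilde{\mathcal D}(x,x_0)+32\varrho^2.\tag{18}$$

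When $\vartheta=1/4$, combining this with (17) gives

$$F_z(x)-F_z(u)\le\tfrac72\tilde{\mathcal D}(u,x_0)-\tfrac{15}4\tilde{\mathcal D}(u,x)+128\varrho^2.\tag{19}$$

Let $u$ minimize $F_z$. By (19), each round contracts $\tilde{\mathcal D}(u,\cdot)$ by a factor $14/15$, up to a negligible term. Before the first round this distance is at most $2\|g\|_1$, which is moderate. So $O(\log\chi)$ rounds reach the required accuracy in value, again by (19).

**Step 4: Length of a round.** Call an iteration *full* if $\vartheta'\gamma=0.01$, and put $Z=\langle g,x_0-x\rangle$. A full iteration increases $Z$ by at least $\gamma/200$. The product of the increments of $\vartheta$ and $Z$ is therefore at least $1/20000$.

While all iterations have been full, we have $Z\ge0$. Then (17) and (18), with $u=x_0$, give

$$F_z(x)\le F_z(x_0)-Z/2+64\varrho^2.$$

At all later iterates, (19) with $u=x_0$ gives $F_z(x)\le F_z(x_0)+128\varrho^2$. By (16), every point visited in every round thus satisfies

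$$F^*\le F(x)\le F_z(x)\le F^*+O(n^{2/3}).$$

In particular, $Z=O(n^{2/3})$ after the full iterations. By the Cauchy–Schwarz inequality, their number is $O(\sqrt Z)=O(n^{1/3})$.

**Step 5: Cost of a round.** By Steps 2 and 4, $S$ differs from $N^{-1}$ in $O(n^{2/3})$ diagonal entries. The residual $r$ also has $O(n^{2/3})$ nonzero entries, since $r_j^+=0$ whenever both endpoints of its integral lie in $I_j$.

Compute $g$ and $Ng$ once per round, at cost $O(n^2)$. In each iteration, the Woodbury formula then gives $S^{-1}g$ and $S^{-1}r$ from $O(n^{2/3})$ columns of $N$ and one linear system of order $O(n^{2/3})$. By Proposition 1 this costs $O(n^{5/3})$. A round has $\tilde O(n^{1/3})$ iterations, so it costs $\tilde O(n^2)$. ■
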